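# The Limit of Recombination Strategies on LeadingOnes under Strict Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Qian and Zhou identified helpful strategies for combining mutation and recombination in the (2:2)-EA on LeadingOnes. We determine how fast the best strategy is. Consider a random initial population of constant size $\mu\ge2$, a constant number $\lambda$ of one-bit or bit-wise (rate $1/n$) mutations per generation, and a selection that accepts only strict improvements. Recombination may inspect the parents and the mutants, use the order of the bits, and copy each offspring bit from any of these strings. We prove that the optimal expected number of generations is
$$(1+o(1))\,\frac{n\ln^2 n}{2\lambda\ln\rho_\mu},\qquad\text{where }\rho_2=3\text{ and }\rho_\mu=\mu2^\mu-1\text{ for }\mu\ge3 .$$
For $\mu=2$ and one one-bit mutation per generation, this is attained by following the mutation with first-bit recombination under a simple condition. In contrast, a (2:2)-EA that chooses between one-bit mutation and recombination in each generation needs at least $n^2/8$ generations in expectation, and one that recombines before mutating needs $\Omega(n^2)$.

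## 1 Introduction

Mutation and recombination divide the work in an evolutionary algorithm (EA). Mutation supplies bit values that the population lacks, at positions that the algorithm does not choose. Recombination redistributes values that are already present. It is natural to ask how much can be gained by designing the second step perfectly while the first remains random.

Yu, Qian and Zhou [10] compared EAs with and without recombination through their Markov Chain Switching Theorem. Their case study is the (2:2)-EA on LeadingOnes, in which each of two solutions is replaced only by a strictly better offspring of its own. The offspring come from a strategy, called M&R, that combines the two operators and may inspect the bits of the solutions. They proved that three strategies using first-bit recombination are no slower than mutation alone. The extended version [11] treats further operators and strategies. These comparisons do not tell how fast a strategy can be.

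Other studies have located a quadratic barrier on LeadingOnes. On the negative side, $\Omega(n^2)$ evaluations are needed by unary unbiased algorithms [6], and by (1+1) elitist algorithms when the target and the bit order are hidden [4]. On the positive side, Doerr et al. [3] reached $O(n\log n)$ with tailored binary operators. Cerf and Lengler [1] accelerated the (2+1) GA by a constant factor by breaking ties in favor of diversity. Lengler and Offermann [7] obtained $O(n^{5/3}\log^{2/3}n)$ with such a tie rule, a complementary initial pair and a diversity-preserving crossover. These algorithms do not need the bit order, which first-bit recombination uses. However, they retain solutions that are not strict improvements, which the (2:2)-EA cannot do. Concerning lower bounds with recombination, Sudholt [9] proved a tight bound of order $n\log n$ for a (2+1) GA on OneMax. We know of no earlier bound beyond order $n\log n$ on LeadingOnes that holds for every recombination operator.

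The difficulty with such a bound is that a strategy may read and rearrange the bits behind the leading ones. These bits are then no longer uniformly random, as they are in the usual analyses.

In this paper we find the optimal expected runtime, including its leading constant, for every fixed population size $\mu\ge2$ under strict selection. For the (2:2)-EA with two one-bit mutations per generation, the results are as follows.

| Class of strategies | Best expected number of generations |
|---|---|
| Either mutate or recombine, as in [10] | $n^2/8+O(n)$ |
| Recombine, then mutate | $\Omega(n^2)$ |
| Never decline an available improvement | $\Omega(n^2)$ |
| All strategies that cannot tell 0 from 1 | $(1+o(1))\,n\ln^2n/(4\ln2)$ |
| All strategies | $(1+o(1))\,n\ln^2n/(4\ln3)$ |

Strategies of the form studied in [10] therefore gain at most a factor of four over mutation alone. The same two operators, applied one after the other, gain a factor of order $n/\log^2n$.

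The mechanism is known in genetics as *hitchhiking* [8]. Under strict selection, a neutral mutation enters the population only together with an improvement. Improvements are thus a limited resource, and a good strategy postpones each one until a useful mutation can travel with it. Using recombination after mutation to filter its result is an idea of the $(1+(\lambda,\lambda))$ GA [2]. The role of positions at which both solutions have a 0 also appears in [7], where they are called blocking bits.

Section 2 defines the model. Section 3 proves the lower bound. Section 4 gives matching strategies and analyzes the classes that remain quadratic, and Section 5 concludes.

## 2 Preliminaries

For $s\in\{0,1\}^n$, let $LO(s)$ be the number of leading ones. We call $LO(s)+1$ the *critical position* of $s$. Throughout, $\mu\ge2$ and $\lambda\ge1$ are constants, $n$ is large, $L=\ln n$ and $\varepsilon=1/L$.

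**Definition 1 (($\mu$:$\mu$)-EA).** *Draw $s_1,\dots,s_\mu$ independently and uniformly from $\{0,1\}^n$. Repeat the following generation until the population contains $1^n$.*

1. *(Mutation) Draw $\lambda$ sets of positions, independently of each other and of the past. Under one-bit mutation, each set is a uniformly random singleton. Under bit-wise mutation, it contains every position independently with probability $1/n$. A position in one of these sets is* touched.
2. *(Reproduction) A* strategy *chooses offspring $s'_1,\dots,s'_\mu$. At an untouched position, every offspring bit must equal the bit of some parent. The choice may be randomized and may depend on the whole history, including Step 1.*
3. *(Selection) For each $i$, replace $s_i$ by $s'_i$ if $LO(s'_i)>LO(s_i)$.*

A mutant is a solution with one of the sets of Step 1 flipped. Step 2 thus says that each offspring bit is copied from a parent or a mutant. A strategy may leave mutations unused. The strategies of [10] have $\mu=\lambda=2$.

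Offspring are matched to parents by index, as in [11]. Since the strategy numbers its offspring, the matching by Hamming distance in [10] is a special case. Our results hold for both mutation operators unless one is specified.

**Definition 2 (Value-blind strategy).** *A strategy is* value-blind *if it specifies each offspring by the positions to be flipped in its parent, and chooses these using only the mutation sets, the fitness values observed so far, the positions at which solutions differ, and its own random numbers.*

Such a strategy works equally well when the target $1^n$ is replaced by an unknown string.

The $\mu$ bits at position $j$ form *column* $j$. A column is *empty* if all its bits are 0, *full* if all are 1, and *mixed* otherwise. A generation is *successful* if some parent is replaced. Let $\tau_F$ be the number of generations until the best fitness is at least $F$, and let $\tau=\tau_n$.

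In one generation, a given column is touched with probability
$$p=1-(1-1/n)^\lambda=(1-O(1/n))\,\lambda/n ,$$
and two given columns are both touched with probability at most $\lambda^2/n^2$. We use the standard coupon collector estimates.

**Lemma 1.** *Let $T$ be the number of generations until each of $m\ge1$ given columns has been touched. Then $P(T>t)\le me^{-pt}$ and*
$$\frac{n-1}{\lambda}\ln m\le\mathbb E[T]\le\frac{\ln m+2}{p}.$$

*Proof.* The tail bound is a union bound, and summing $\min\{1,me^{-pt}\}$ over $t\ge0$ gives the upper bound.

Let $H_m\ge\ln m$ be the harmonic number. One-bit mutation needs $nH_m$ draws in expectation, and makes $\lambda$ per generation. Under bit-wise mutation, $T$ is the rounded-up maximum of $m$ independent exponential variables of rate $-\lambda\ln(1-1/n)\le\lambda/(n-1)$. The mean of this maximum is $H_m$ divided by the rate. □

## 3 Hitchhiking Theorem

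Let $\rho_2=3$, and let $\rho_\mu=\mu2^\mu-1$ for $\mu\ge3$.

**Theorem 1 (Hitchhiking Theorem).** *Every strategy for the ($\mu$:$\mu$)-EA satisfies*
$$\mathbb E[\tau]\ \ge\ \frac{n\ln^2n}{2\lambda\ln\rho}-O(n\ln n\ln\ln n)$$
*with $\rho=\rho_\mu$. If $\mu=2$ and the strategy is value-blind, the bound holds with $\rho=2$.*

We first explain the constant for $\mu=2$. About $F/2$ of the first $F$ columns are initially mixed. Each provides one improvement, which can carry one mutation. Empty columns have density $1/4$, so these mutations can clear a stretch of length about $2F$. When the fitness reaches $F$, many empty columns therefore remain up to a position slightly beyond $3F$. Touching all of them takes about $(n/\lambda)\ln F$ generations, and this cost recurs whenever the fitness triples.

The next lemma makes the counting exact. For $\mu=2$, give a column *weight* 1 if it is initially mixed, and 0 otherwise. For $\mu\ge3$, give it weight $\mu$ if it is initially mixed, and $\mu-1$ otherwise. Let $b(F)$ be the total weight of the first $F$ columns.

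**Lemma 2.** *Let $1\le F<W\le n$, and consider generations $1,\dots,\tau_F$ of any run with $\tau_F<\infty$. Let $Z_1$ count those that touch a critical position of a parent. Let $Z_2=\sum_t\max\{k_t-1,0\}$, where generation $t$ touches $k_t$ columns of $[1,W]$. Let $X$ be the number of columns in $(F,W]$ that are initially not mixed and change in at least one of these generations. Then*
$$X\le b(F)+Z_1+Z_2 .$$

*Proof.* A *conversion* is a change of a column that is not mixed at that moment. It requires a successful generation that touches the column. Let $A$ be the number of successful generations and $C$ the number of conversions in $[1,F]$, both up to $\tau_F$. Then
$$C+X\le A+Z_2.\tag{1}$$

**(a) The case $\mu=2$.** Consider a successful generation that touches no critical position. Among the replaced parents, take one of least fitness, and let $c\le F$ be its critical position. Its offspring has a 1 at $c$, which must come from the other parent. So column $c$ was mixed. The other parent either survives with this 1 or is replaced by a solution of fitness at least $c$. So column $c$ becomes full.

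Columns of $[1,F]$ can pass from mixed to full at most $b(F)+C$ times. Hence $A\le b(F)+C+Z_1$, and (1) gives the claim.

**(b) The case $\mu\ge3$.** Suppose that $[1,F]$ initially contains $e$ empty and $f$ full columns, and that $u$ of these full columns are converted. All $e$ empty columns are converted by time $\tau_F$, so $C\ge e+u$.

In every successful generation, some solution $s_i$ passes a critical position $c\le F$. The pair $(i,c)$ never recurs, and $c$ is not one of the $f-u$ columns that stay full. Hence $A\le\mu(F-f+u)$. By (1) and $u\le f$,
$$X\le\mu(F-f+u)-e-u+Z_2\le\mu F-f-e+Z_2=b(F)+Z_2.\qquad\square$$

*Proof of Theorem 1.* We may assume $\mathbb E[\tau]\le nL^2$, since otherwise the bound holds.

Let $S$ be the set of initially empty columns, and let $q=2^{-\mu}$. For the value-blind claim, let $S$ instead be the set of columns that are initially not mixed, and let $q=1/2$. The mean weight of a column is $\beta=1/2$ for $\mu=2$, and $\beta=\mu-2^{1-\mu}$ for $\mu\ge3$. In every case $\rho=1+\beta/q$.

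**(a) Many columns are unchanged at time $\tau_F$.** Fix $F$ with $L^4\le F\le n/L^4$, and put $W=\lceil(\rho+\varepsilon)F\rceil$. The variable $|S\cap(F,W]|-b(F)$ has mean at least $q\varepsilon F$ and variance $O(F)$. By Chebyshev's inequality, it is at least $\frac34q\varepsilon F$ with probability $1-O(1/L^2)$.

The event $t\le\tau_F$ is determined before generation $t$, and $\max\{k-1,0\}\le\binom k2$. Therefore
$$\mathbb E[Z_1+Z_2]\le\mathbb E[\tau]\Big(\frac{\mu\lambda}n+\frac{\lambda^2W^2}{2n^2}\Big)=O\Big(L^2+\frac{L^2F^2}n\Big)=O\Big(\frac F{L^2}\Big).$$
By Markov's inequality, $Z_1+Z_2\le\frac14q\varepsilon F$ with probability $1-O(1/L)$.

Let $V$ be the set of columns of $S\cap(F,W]$ that have never changed by time $\tau_F$. Lemma 2 now gives $|V|\ge q\varepsilon F/2$ with probability $1-O(1/L)$.

**(b) Many of them are empty.** For the first claim, all columns of $V$ are empty.

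For the value-blind claim, condition on the first $F$ initial columns, the positions at which the initial solutions differ, all mutation sets, and the strategy's random numbers. Every fitness value used to choose offspring in generations $1,\dots,\tau_F$ is below $F$. Every selection in these generations is decided by the first $F$ columns. By induction on the generations, the conditioning determines all flips and selections up to $\tau_F$, and hence $V$. The columns of $V$ are thus still independently empty with probability $1/2$. At least a third of them are empty with conditional probability $1-O(1/|V|)$.

In both cases, with probability $1-O(1/L)$, at least $q\varepsilon F/6$ columns of $[1,W]$ are empty at time $\tau_F$. Each must be touched after $\tau_F$ and by time $\tau_W$. Later mutations are independent of the history, so Lemma 1 yields
$$\mathbb E[\tau_W-\tau_F]\ge\big(1-O(1/L)\big)\frac{n-1}\lambda\ln\frac{q\varepsilon F}6\ge\frac n\lambda\big(\ln F-O(\ln L)\big).\tag2$$

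**(c) Summation.** Let $F_0=\lceil L^4\rceil$ and $F_{k+1}=\lceil(\rho+\varepsilon)F_k\rceil$. Then $\rho^k\le F_k\le(\rho+2\varepsilon)^kF_0$. So (2) applies to $F_0,\dots,F_K$ for some $K=(L-O(\ln L))/\ln\rho$, and
$$\mathbb E[\tau]\ge\frac n\lambda\sum_{k=0}^K\big(k\ln\rho-O(\ln L)\big)=\frac{nL^2}{2\lambda\ln\rho}-O(nL\ln L).\qquad\square$$

*Remarks.* The theorem also covers a randomly initialized $(\mu+\lambda)$ GA that mutates each offspring once, keeps the $\mu$ best solutions and prefers parents on ties. Its parent selection is arbitrary, and so is its recombination, provided each bit is copied from a parent. Indeed, every newcomer displaces a strictly worse solution and can be numbered as that solution's offspring.

Strict selection is essential. If ties are accepted, taking the bitwise OR of all parents and mutants finishes in at most $(n/\lambda)\ln n+O(n)$ expected generations, by Lemma 1.

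## 4 Analysis of Strategies

### 4.1 The Window Strategy

Let $\mu=2$. The population is *blocked* if the two fitness values are equal, and *active* otherwise. In a blocked population we regard $s_1$ as the worse solution. The strategy has two versions, which differ in the columns they call *open*.

- **Informed version.** The open columns are the empty ones. Put $\rho=3$ and $q=1/4$.
- **Value-blind version.** The open columns are those that are not mixed and lie beyond position $\min\{LO(s_1),LO(s_2)\}$. Put $\rho=2$ and $q=1/2$.

Let $g$ be the first open column and let $\gamma=\rho-\varepsilon$. The *window* is the interval $[1,\gamma g]$. Recall that first-bit recombination [10] exchanges the bits at the first position where two strings differ. If no column is open, both strategies below use first-bit recombination alone. Otherwise they act as follows.

- **M&R-W** (one-bit mutation, $\lambda=1$). Mutate the worse solution and copy the other. If the population is active and the flipped bit lies in an open column of the window, apply first-bit recombination to the two resulting strings.
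- **M&R-W′** (either mutation, any $\lambda$). If the population is active and some open columns of the window are touched, flip these positions and the critical position in the worse solution. If the population is blocked and $g$ is touched, flip position $g$ in $s_1$. Copy everything else.

Both depend only on the current population and the current mutations, so they define homogeneous Markov chains.

### 4.2 Analysis for Two Solutions

**Theorem 2.** *For $\mu=2$, both M&R-W and M&R-W′ satisfy*
$$\mathbb E[\tau]\le\frac{n\ln^2n}{2\lambda\ln\rho}+O(n\ln n),$$
*with $\rho=3$ in the informed version and $\rho=2$ in the value-blind version.*

*Proof.* In an active population, the first differing position is the critical position of the worse solution. Exchanging it improves that solution, while the other offspring is rejected. Once no column is open, the population is active until the optimum appears, which takes at most $n$ generations.

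While open columns exist, the following facts describe all changes.

- In an active generation, each open column of the window becomes mixed with probability $p$. A successful active generation turns exactly one mixed column full. It is a *carry* if it also turns some open columns of the window mixed, and a *waste* otherwise. A waste occurs only when the mutation of M&R-W flips the critical bit, so it has probability at most $1/n$.
- In a blocked generation, $g$ is the common critical position. With probability $p$, column $g$ becomes mixed and the population becomes active. Otherwise nothing changes.

In particular, no column ever becomes open, and $g$ never decreases.

**(a) Active generations.** *Stage* $k$ consists of the generations with $\gamma^k\le g<\gamma^{k+1}$, where $0\le k\le L/\ln\gamma$. During this stage, the window contains every column below $\gamma^{k+1}$. If the stage has more than $t$ active generations, one of these columns has stayed open through $t$ of them. This has probability at most $\gamma^{k+1}e^{-pt}$. For every initial population, the expected number of active generations in all stages is therefore at most
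$$\sum_k\frac{(k+1)\ln\gamma+2}p=\frac{nL^2}{2\lambda\ln\rho}+O(nL).\tag3$$

We record two consequences. First, the stages with $\gamma^k\le L^4$ contain $O((\ln L)^2)$ wastes in expectation. Second, with probability $1-O(n^{-2})$, every stage has at most $\lceil5L/p\rceil$ active generations, which makes $O(nL^2)$ in total. A Chernoff bound for the wastes among that many active generations gives
$$P(\text{the run has more than }L^3/8\text{ wastes})=O(n^{-2}).\tag4$$

**(b) Blocked generations.** Let $B\le n$ be the number of maximal periods in which the population is blocked. Each has conditional expected length $1/p$, so it suffices to prove $\mathbb E[B]=O(L)$.

Among the first $k$ initial columns, let $m(k)$ count the mixed ones. Let $a(k)$ count the empty ones in the informed version, and those that are not mixed in the value-blind version. Append independent random columns so that these counts are defined for all $k\ge0$. Put $\eta=\varepsilon/40$ and
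$$Y=\sup_{k\ge0}\Big(\max\big\{|a(k)-qk|,\ |m(k)-k/2|\big\}-\eta k\Big).$$
If $D_k$ is one of the four walks $\pm(a(k)-qk)$ and $\pm(m(k)-k/2)$, then $\exp(8\eta(D_k-\eta k))$ is a supermartingale by Hoeffding's lemma [5]. The maximal inequality gives $P(Y>y)\le4e^{-8\eta y}$, so $\mathbb E[Y]=O(L)$.

Suppose $B\ge1$, and consider the start of the last blocked period. All columns before $g$ are then full. Let $w$ be the number of wastes so far. Let $K_<$ and $K_>$ count the columns before and after $g$ that carries have made mixed.

The columns before $g$ that were once mixed number $m(g-1)+K_<+(B-1)$. Each was made full in a different successful active generation, and there have been at most $K_<+K_>+w$ of those. Also $K_>\le a(\lfloor\gamma g\rfloor)-a(g)$, because the window never shrinks. Hence
$$\begin{aligned}B-1&\le a(\lfloor\gamma g\rfloor)-a(g)-m(g-1)+w\\&\le q(\gamma-1)g-\frac{g-1}2+5\eta g+3Y+w.\end{aligned}$$
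Since $q(\rho-1)=1/2$ and $q\ge1/4$, this implies
$$B\le2+3Y+w-\frac g{8L}.$$
If $g\le L^4$, then $w$ is at most the number of wastes in the stages with $\gamma^k\le L^4$. If $g>L^4$, then $w-g/(8L)\le0$ outside the event in (4). Thus
$$\mathbb E[B]\le2+3\,\mathbb E[Y]+O((\ln L)^2)+n\cdot O(n^{-2})=O(L).\qquad\square$$

*Remarks.* The bound for M&R-W also holds when recombined offspring are matched to parents by Hamming distance, as in [10]. Let $H$ be the distance between the parents. In a carry, the two offspring are at distances 2 and 1 from their own parents, and $H$ and $H-1$ from the other ones. So the matchings agree if $H\ge4$. While open columns exist, only a waste decreases $H$, and it does so by one. By (4) and a Chernoff bound for the initial distance, $H\ge4$ throughout this time with probability $1-O(n^{-2})$.

Afterwards, the matchings agree if $H\ge3$, and recombination creates the optimum if $H=2$. In the exceptional event, the worse solution still improves with probability at least $1/n$ per generation. That event therefore adds only $O(1)$ to the expectation.

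### 4.3 Analysis for Larger Populations

With two solutions, a mixed column provides one improvement. With three or more, the solutions can pass a 0 among themselves without losing the last 1, so that the column provides $\mu$ improvements. It then also pays to turn full columns into mixed ones.

**Theorem 3.** *For every fixed $\mu\ge3$ and $\lambda\ge1$, there are strategies with*
$$\mathbb E[\tau]\le(1+o(1))\frac{n\ln^2n}{2\lambda\ln(\mu2^\mu-1)}.$$

*Proof.* Put $q=2^{-\mu}$. Fix a small constant $\delta>0$, and then a constant $\ell$ that is large in terms of $\delta$. Let $r$ be the largest integer with
$$(q+\delta)(1+\delta)^2\big((1+\delta)^r+1\big)\le\mu(1-2\delta).\tag5$$
Then $r\ge1$, and $(1+\delta)^r\to\rho_\mu$ as $\delta\to0$. Let $N_k=(1+\delta)^k\ell$.

**(a) Preparation.** A column is *sorted* if $s_2$ has a 1 in it and all other solutions have a 0. A *seed* consists of $\lfloor N_3\rfloor$ consecutive columns, of which the first has a 0 only in $s_2$ and the others are sorted.

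Cut the initial population into consecutive groups of $\lfloor N_3\rfloor$ columns. With probability $1-o(1)$, some group within the first $L$ positions is a seed. Take the first one, and renumber the columns so that it starts at position 1. The columns after it are still independent and uniform.

*Block* $k\ge0$ consists of the columns in $(N_k,N_{k+1}]$, an interval of length $\delta N_k$. Call the initial population *typical* if such a seed exists and every block $k$ has at most $(q+\delta)\delta N_k$ empty columns and at most that many full ones. By Chebyshev's inequality, the block condition fails with probability $\sum_kO(1/(\delta^3N_k))=O(1/(\delta^4\ell))$. So the population is typical with probability at least $1-\delta$.

On an atypical population, run the informed M&R-W′ on $s_1$ and $s_2$. Bound (3) holds for every initial population, and the blocked generations have unconditional expectation $O(nL)$. This case thus contributes $O(\delta nL^2+nL)$, with constants independent of $\delta$.

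On a typical population, first make all columns before the seed full, from left to right, by flipping critical bits. Wait for a touch whenever the column is empty. This takes $O(nL)$ expected generations.

**(b) Rounds.** We keep a *current column* $c$ and a previous column $c'<c$, initially 2 and 1. At the start of a round the following invariant holds: column $c$ is sorted, column $c'$ has a 0 only in $s_2$, and all other columns before $c$ are full. A round consists of $\mu$ *moves*, made in separate generations.

1. $s_1$ copies the 1 at $c$ from $s_2$.
2. $s_2$ copies the 1 at $c'$ from $s_1$ and the 0 at $c$ from $s_3$.
3. In turn, $s_3,\dots,s_\mu$ copy the 1 at $c$ from $s_1$.

Each move corrects the mover's critical bit, so it is accepted regardless of any changes beyond $c$. After the round, $c$ becomes the previous column and the next column that is not full becomes current. The invariant persists provided this column is sorted.

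To arrange this, the mover also adopts its sorted value in every mixed column beyond $c$, unless the column would cease to be mixed. Consider such a column. After the move of $s_1$, either $s_1$ has a 0, or it has the only 1 and so $s_3$ has a 0. Hence $s_2$ adopts 1, and then $s_3,\dots,s_\mu$ adopt 0. In the next round $s_1$ adopts 0. So two complete rounds sort any mixed column that lies ahead.

**(c) Jobs.** Moves are made only to carry mutations for the following jobs.

- *Main job* $i=0,1,\dots$ turns all empty columns up to $N_{(i+1)r+3}$ into mixed ones. The main jobs are done in order.
- *Side job* $k\ge1$ starts when $c$ enters block $k$, and interrupts the main job. It turns full columns of block $k+2$ into mixed ones until at most $\delta^2N_{k+2}$ are left.

If a generation touches columns wanted by the current job, the next move is made and the mover flips these columns too. Otherwise the parents are copied. As soon as no column is empty, the strategy assembles $1^n$ in one generation.

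We verify by induction on the moves that this is feasible. During main job $i$, including its interruptions, an empty column exists and all empty columns lie beyond $N_{ir+3}$. In particular, blocks $0,\dots,ir+2$ lie entirely within the string.

*Side job $k$ ends before $c$ leaves block $k$.* When $c$ enters block $k$, that block has at most $\delta^2N_k$ full columns, by side job $k-2$ or because it lies in the seed. It therefore provides at least $\mu((1-\delta)\delta N_k-1)$ moves. The job needs at most $(q+\delta)(1+\delta)^2\delta N_k$ moves, which is fewer.

*Up to the end of main job $i$, we have $c\le N_{ir+1}$.* Suppose that some move takes $c$ past this bound for the first time. Every move so far has converted an empty column up to $N_{(i+1)r+3}$ or a full column up to $N_{ir+3}$. By (5), the number of moves is at most
$$(q+\delta)\big(N_{(i+1)r+3}+N_{ir+3}\big)\le\mu(1-2\delta)N_{ir+1}.$$
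But at most $\delta N_{ir+1}$ columns up to $N_{ir+1}$ were skipped as full. So at least $\mu((1-\delta)N_{ir+1}-2)$ moves have been made, a contradiction for $\delta\ell>2$.

These two facts show that a whole block separates $c$ from every empty column, and from every column at the moment of its conversion. Such a block has at least two columns that are not full. Hence a converted column is sorted before it becomes current. The same holds for the initially mixed columns after the seed, so the invariant persists.

**(d) Runtime.** By Lemma 1, main job $i$ takes at most $(\ln N_{(i+1)r+3}+2)/p$ expected generations, and $i\le L/(r\ln(1+\delta))$. By Markov's inequality, a side job is unfinished after $t$ generations with probability at most $e^{-pt}/\delta$. It thus takes $O_\delta(n)$ expected generations, and there are $O_\delta(L)$ side jobs. Altogether,
$$\mathbb E[\tau]\le\frac{nL^2}{2\lambda r\ln(1+\delta)}+O(\delta nL^2)+O_\delta(nL).$$
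Since $\delta$ is arbitrarily small, the theorem follows. □

Theorems 1–3 give the optimum.

**Corollary 1.** *For fixed $\mu\ge2$ and $\lambda\ge1$, the infimum of $\mathbb E[\tau]$ over all strategies in Definition 1 is $(1+o(1))\,n\ln^2n/(2\lambda\ln\rho_\mu)$. For $\mu=2$, the infimum over value-blind strategies is $(1+o(1))\,n\ln^2n/(2\lambda\ln2)$.*

### 4.4 Strategies That Remain Quadratic

The window strategy uses both operators in one generation, reacts to the outcome of the mutation, and declines improvements. We show that all three features are necessary. In this subsection $\mu=\lambda=2$.

An *either-or strategy* decides, before the mutations are drawn, either to mutate both solutions or to recombine them without mutation. All four strategies of [10] have this form.

**Proposition 1.** *Under one-bit mutation, every either-or strategy has $\mathbb E[\tau]\ge n^2/8$, and some either-or strategy has $\mathbb E[\tau]=n^2/8+O(n)$.*

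*Proof.* Recombination never reduces the number of empty columns. An accepted mutant has flipped its critical bit, and only the first empty column can be critical. So in one generation the number of empty columns drops by at most one, and it drops with probability at most $2/n$. Its initial mean is $n/4$, which gives the lower bound.

For the upper bound, use first-bit recombination exactly when the population is active. There are at most $n$ such generations, and each empty column costs $1/p=n/2+O(1)$ expected generations. □

Under one-bit mutation alone, a single solution needs $n$ expected generations per initial 0, so $\mathbb E[\tau]\le n^2/2$. No either-or strategy therefore gains more than a factor of four.

A strategy is *committed* if each offspring bit at position $j$ is a function, chosen before the mutations are drawn, of the flips at position $j$ alone. This includes an arbitrary recombination followed by mutation. For $0<\theta\le1$, a strategy is *$\theta$-eager* if every generation with an active population is successful with conditional probability at least $\theta$, given the past.

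**Proposition 2.** *Every $\theta$-eager strategy has $\mathbb E[\tau]\ge\frac n{32}\lfloor\theta n/64\rfloor$. Every committed strategy satisfies the same bound with $\theta=1$.*

*Proof.* Let $F=\lfloor\theta n/64\rfloor$, and consider the generations up to $\tau_F$. At most $2F$ of them are successful. A *repair* occurs when an empty column in $[1,F]$ ceases to be empty. The expected number of repairs is at least $F/4$.

Let $g$ be the first empty column at the start of a generation. The expected number of repairs made while also touching $g$ is at most $2/n+4F/n^2\le4/n$ per generation. We claim that the other repairs number at most $F/8$ in expectation. This gives $4\,\mathbb E[\tau]/n\ge F/8$, as required.

a) For a committed strategy, success is determined by the flips in $[1,g]$, since no critical position exceeds $g$. If $g\le F$, then given these flips, each later column is touched with probability at most $2/(n-F)\le4/n$. The expected number of other repairs is thus at most $2F\cdot4F/n\le F/8$.

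b) For a $\theta$-eager strategy, the expected number of active generations is at most $2F/\theta$. Each touches at most $2F/n$ columns of $[1,F]$ in expectation. A blocked generation cannot succeed without touching $g$. The expected number of other repairs is thus at most $4F^2/(\theta n)\le F/8$. □

*Remarks.* The switching theorem rates a step by the expected time that mutation alone would need from the resulting population. Under one-bit mutation, Proposition 1 of [10] shows that this time strictly decreases when either solution gains a 1. A strategy that optimizes this rating in every step therefore never leaves an active population unchanged. It is 1-eager, and so it is slower than the optimum by a factor $\Omega(n/\log^2n)$.

## 5 Conclusion

With a constant population, a constant number of one-bit or bit-wise mutations per generation, and strict selection, the best recombination strategy solves LeadingOnes in $\Theta(n\log^2n)$ expected generations. The leading constant is determined by how many mutations the available improvements can carry. For two solutions and one one-bit mutation per generation, the operators of [10] already attain it.

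Our strategies use the order of the bits, and we count generations without charging for the strategy's computation. The results thus mark a limit for the design of recombination and do not provide a general-purpose optimizer. The second-order term, the value-blind constant for $\mu\ge3$, and populations that grow with $n$ remain open.
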